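# THE EXACT WORST-CASE EFFICIENCY OF ROAD PRICING WITH HETEROGENEOUS USERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much travel time can a pricing scheme waste when its tolls miss the congestion externalities and its users value time differently? For fixed demand and separable, continuous, nondecreasing link costs, we determine the exact worst case over all networks and equilibria. The answer holds for any prescribed class of cost shapes and toll-to-time ratios, and any prescribed distributions of the value of time. If all origin-destination pairs share one distribution, networks with a single pair approach the worst case. The result contains the fixed-demand bound of Yang, Xu and Heydecker. For Bureau of Public Roads (BPR) costs it strictly improves that bound when both undercharging and overcharging are allowed. For BPR costs with marginal-cost tolls it gives an explicit formula, by which the worst-case loss is of first order in the spread of the values of time. A sharp bound is also given for elastic demand with identical users.

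Keywords: congestion pricing, price of anarchy, value of time, multiclass traffic equilibria

## 1. INTRODUCTION

A toll equal to the congestion externality on every link makes selfish route choice optimal, provided that all drivers convert money into time at the rate used to set the tolls. Actual schemes depart from this ideal in two ways. Some links are charged too little and others too much, and drivers weigh the same charge differently.

The resulting loss can be measured by the price of anarchy, the worst ratio of equilibrium to optimal total travel time (Roughgarden and Tardos, 2002; Roughgarden, 2003). For identical users and fixed demand, Yang, Xu and Heydecker (2010, Theorem 2) bounded this ratio by

$$\frac{1+\gamma_2}{1-\gamma_1},\tag{1}$$

where $\gamma_1$ and $\gamma_2$ measure the errors on undercharged and overcharged links. They named anonymous tolls with several user classes as a direction for further work. Other results for identical users concern capped tolls (Bonifaci et al., 2011) and a common error factor (Meir and Parkes, 2018; Sharon et al., 2019).

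Less is known when users differ. Han and Yang (2008) derived upper bounds for finitely many values of time. Chen and Kempe (2008) and Chen et al. (2014) treated distributions of altruism, which act like sensitivities to marginal-cost tolls, on parallel links. Brown and Marden (2019) gave the exact worst case on parallel networks when no user is overcharged, and showed that such tolls can do harm on other networks. Kleer and Schäfer (2017) obtained tight bounds for arbitrary distributions on series-parallel networks, relative to the untolled equilibrium. Meir and Parkes (2018) gave bounds for general networks in terms of a width parameter or the largest bias. To our knowledge, the exact value for general networks and a given distribution was unknown even for affine costs and marginal-cost tolls.

This paper determines that value, with both sources of loss present (Theorem 2). Three ingredients are borrowed. The link inequality is a form of biased smoothness (Bonifaci et al., 2011; Meir and Parkes, 2018). Ordering routes by the sensitivity of their users appears in Fleischer (2005) and Kleer and Schäfer (2017). Obtaining tightness from convex duality follows the spirit of Roughgarden (2015). The new steps are a reduction of arbitrary route sets to parallel links (Lemma 1) and a network construction that matches the resulting bound (Lemma 2).

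Section 2 proves the exact bound for fixed demand and evaluates it for BPR costs. Section 3 treats elastic demand with identical users. Section 4 applies the bound when only the range of the values of time is known. Section 5 concludes.

## 2. EFFICIENCY LOSS UNDER FIXED DEMAND

### 2.1 Multiclass Equilibria and the Worst-Case Ratio

Consider a finite directed network in which each origin-destination (OD) pair $w$ has demand $d_w>0$. Link $a$ has a nonnegative, continuous, nondecreasing travel time $t_a(\cdot)$ and a toll $u_a\ge0$. A feasible link flow $y$ has total travel time $T(y)=\sum_a y_at_a(y_a)$, and $v^{so}$ denotes a minimizer.

A user with *sensitivity* $s\ge0$, the reciprocal of the value of time, minimizes time plus $s$ times toll. We fix probability distributions $F_1,\dots,F_J$ on $[0,\infty)$, called *populations*. The sensitivities of each OD pair follow one of them. In an *equilibrium*, almost every user takes a cheapest path. We write $v$ for its link flow and $\tau_a=t_a(v_a)$. Flow-dependent tolls are covered, since only their values at $v$ matter.

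A *type* is a pair $e=(f_e,r_e)$. Here $f_e$ is nonnegative, continuous and nondecreasing with $f_e(1)=1$, and $r_e\ge0$ is the *toll rate*. Link $a$ has type $e$ if

$$t_a(qv_a)=\tau_af_e(q)\quad(q\ge0),\qquad u_a=r_e\tau_a .\tag{2}$$

Every link with $\tau_a>0$ has a type. An untolled link has every type if its cost is identically zero, or if $v_a=\tau_a=0$.

For a nonempty class $\mathcal E$ of types, define

$$\rho=\sup\frac{T(v)}{T(v^{so})}\in[1,\infty].\tag{3}$$

The supremum is over all networks and equilibria with $T(v)>0$ whose links have types in $\mathcal E$. In particular, zero-cost links are allowed and network size is unrestricted.

### 2.2 An Upper Bound on the Loss

Put $g_e(c)=\sup_{q\ge0}q\,(c-f_e(q))$. If link $a$ has type $e$ and $g_e(c)<\infty$, then

$$y\,t_a(y)\ge c\,\tau_ay-g_e(c)\,\tau_av_a\qquad(y\ge0).\tag{4}$$

For $v_a>0$, take $q=y/v_a$. For $v_a=0<\tau_a$, (2) forces $f_e\equiv1$, so $c\le1$ and (4) follows from monotonicity. The case $\tau_a=0$ is trivial.

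Let $I$ be a finite set whose elements carry types $(f_i,r_i)\in\mathcal E$, with repetitions allowed. A *profile* $b\in\mathbb R_+^I$ records the time a route spends on each type. Its time is $|b|=\sum_ib_i$ and its toll is $r\cdot b$. A *menu* is a nonempty list of profiles $b^1,\dots,b^m$.

Shares $x_k=\int\pi_k\,dF$ are *$F$-admissible* if $\pi_1(s),\dots,\pi_m(s)$ are measurable choice probabilities that, for $F$-almost all $s$, are positive only on minimizers of $|b^k|+s\,r\cdot b^k$. A *test* for $F$ is a menu of parallel links with $F$-admissible shares. That is, member $k$ spends time $\tau_k>0$ on a single type $e_k$, and the toll rates are distinct.

For nonnegative multipliers $\Lambda=(\lambda_j,\mu_j)_{j\le J}$, let

$$\ell_j(e)=\lambda_j+\mu_jr_e,\qquad\psi(e)=g_e\big(\max_j\ell_j(e)\big),$$

$$\eta(\Lambda)=\min_j\ \inf_{\text{tests for }F_j}\ \frac{\min_k\ell_j(e_k)\tau_k-\sum_kx_k\psi(e_k)\tau_k}{\sum_kx_k\tau_k}.\tag{5}$$

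We set $\eta(\Lambda)=-\infty$ if $\psi(e)=\infty$ for some $e\in\mathcal E$.

**Lemma 1** *Suppose $\eta=\eta(\Lambda)$ is finite. Every menu with $F_j$-admissible shares satisfies*

$$\min_k\big(\lambda_j|b^k|+\mu_j\,r\cdot b^k\big)\ \ge\ \sum_kx_k\big(\psi\cdot b^k+\eta|b^k|\big).\tag{6}$$

**Proof:** We use induction on $m$, writing $T_k=|b^k|$ and $R_k=r\cdot b^k$.

The minimum in (6) is attained by a member that is cheapest for some $s\ge0$: take $s=\mu_j/\lambda_j$, or large $s$ if $\lambda_j=0$. A member that is cheapest for no $s$ has share zero, so it can be deleted. Two members with equal time and toll can be merged into their share-weighted average (into either one if both shares vanish). Neither operation changes (6) or destroys admissibility, and induction then applies.

Otherwise, order the members so that $R_1>\dots>R_m$. Define $z_k$ by

$$T_k+z_kR_k=T_{k+1}+z_kR_{k+1}\qquad(1\le k<m),\tag{7}$$

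and put $z_0=0$, $z_m=\infty$. For sensitivity $s$, the cost of member $k$ minus that of member $k+1$ is

$$(s-z_k)(R_k-R_{k+1}).\tag{8}$$

Thus member $k$ can be cheapest only on $[z_{k-1},z_k]$. Each member is cheapest somewhere, so $z_0\le z_1\le\dots\le z_m$.

Now hold the $z_k$ and $x_k$ fixed. Let $Q$ be the polyhedral cone of all nonnegative $(b^1,\dots,b^m)$ satisfying (7) and $R_1\ge\dots\ge R_m$. By (8), member $k$ is cheapest on $[z_{k-1},z_k]$ at every point of $Q$. Hence the shares remain admissible, and one fixed index attains the minimum in (6) throughout $Q$. So (6) is linear on $Q$, and it suffices to check the extreme rays.

If $R_k=R_{k+1}$ on such a ray, then $T_k=T_{k+1}$, and we merge and use induction. Otherwise the only active constraints are the $m-1$ equations (7) and sign constraints, so extremality allows at most $m$ positive coordinates. No $b^k$ vanishes, since (7) would then make all of them vanish. Each $b^k$ therefore has exactly one positive coordinate. The $T_k$ are nondecreasing by (7), so the rates $R_k/T_k$ are distinct. The menu is a test, and (6) follows from (5). This argument also covers $m=1$. ■

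**Theorem 1** *Let $v$ be an equilibrium whose links have types in $\mathcal E$. Then $T(v^{so})\ge\eta(\Lambda)\,T(v)$ whenever $\eta(\Lambda)$ is finite.*

**Proof:** The paths of an OD pair $w$ with population $j(w)$ form a menu $(b^{wk})_k$, and the equilibrium gives admissible shares $x_{wk}$. Apply (4) with $c=\max_j\ell_j(e)$ to a feasible flow $y$, sum over links, and decompose $y$ into paths. This gives

$$T(y)\ge\sum_wd_w\Big[\min_k\big(\lambda_{j(w)}|b^{wk}|+\mu_{j(w)}\,r\cdot b^{wk}\big)-\sum_kx_{wk}\,\psi\cdot b^{wk}\Big].$$

By Lemma 1, the right side is at least $\eta(\Lambda)T(v)$. ■

### 2.3 Exactness of the Bound

A *configuration* on an index set $I$ specifies, for each population $j$:

- a menu $(b^{jk})_{k\ge1}$ with $F_j$-admissible shares $x_{jk}$;
- a marked member $\check b^j$ of this menu;
- a target profile $\hat b^j$.

It also specifies $q\in\mathbb R_+^I$ such that

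$$\sum_j\hat b^j_i=q_iB_i\quad(i\in I),\qquad\text{where }B=\sum_{j,k}x_{jk}b^{jk}.\tag{9}$$

Thus $q_i$ is the factor by which the use of index $i$ changes if everyone moves to the targets. The configuration is *stable* if $|\hat b^j|\ge|\check b^j|$ and $r\cdot\hat b^j\ge r\cdot\check b^j$ for all $j$.

**Lemma 2** *For a stable configuration with $B\ne0$, there is a sequence of acyclic networks and equilibria, with link types in $\mathcal E$, such that*

$$\limsup\frac{T(v^{so})}{T(v)}\le\frac{\sum_iB_iq_if_i(q_i)}{|B|}.\tag{10}$$

*If $J=1$, each network has a single OD pair.*

**Proof:** By stability, a user of population $j$ weakly prefers the chosen member to $\hat b^j$, as well as to all other members. We use stability only through this fact. We may therefore delete members with share zero, and then indices with $B_i=0$.

*Parameters.* For a positive integer $L$, round coordinatewise to define

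$$\beta^{jk}=Lb^{jk},\quad n^{jk}=\lfloor Lb^{jk}\rfloor\quad(k\ge1),\qquad\beta^{j0}=n^{j0}=\lceil L\hat b^j\rceil .$$

Put $\bar n=\sum_{j}\sum_{k\ge1}x_{jk}n^{jk}$ and $\hat n=\sum_jn^{j0}$. Take $L$ so large that every $\bar n_i>0$. Let $D$ be the largest coordinate of any $n^{jk}$, $k\ge0$. Choose integers $M>2D$ and $N\ge1$, and let

$$X=\{1,\dots,M\}^I,\qquad X'=\{D+1,\dots,M-D\}^I,\qquad\omega=\#X/\#X'.$$

*The network.* We first assign types and nominal times, and choose cost functions later. A *chain with profile $b$* is a series of new links, one for each $i\in I$, of type $(f_i,r_i)$ and nominal time $b_i$. Write $\mathbf 1_i$ for a unit vector and $\mathbf 1$ for the all-ones vector.

Take nodes $(l,\chi,\xi)$ with level $1\le l\le N+1$, label $\chi\in(\mathbb Z/J\mathbb Z)^N$ and position $\xi\in\{1,\dots,M+D\}^I$. Connect them as follows.

(a) For $l\le N$, a *grid link* of type $(f_i,r_i)$ and nominal time 1 leads from $(l,\chi,\xi)$ to $(l,\chi,\xi+\mathbf 1_i)$ whenever both nodes exist.

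(b) For $l\le N$, $\xi\in X$, and all $\chi$, $j$ and $k\ge0$, a chain with profile $\beta^{jk}-n^{jk}$ leads from $(l,\chi,\xi+n^{jk})$ to $(l+1,\chi+j\mathbf 1_l,\xi)$. Call it a *$(j,k)$-transfer*.

(c) For each $(j,\chi)$ there is a new OD pair with unit demand and population $F_j$. For each $\xi\in X$, a chain with profile $\xi$ leads from its origin to $(1,\chi,\xi)$. A chain with profile $M\mathbf 1-\xi$ leads from $(N+1,\chi+j\mathbf 1,\xi)$ to its destination.

The network is acyclic, and it has one OD pair if $J=1$. Coordinate $l$ of the label changes only on leaving level $l$. Hence every path of OD pair $(j,\chi)$ uses transfers $(j,k_1),\dots,(j,k_N)$ with its own $j$. By induction on $l$, it enters level $l$ at position $\xi$ with accumulated profile $\xi+\sum_{l'<l}\beta^{jk_{l'}}$. Its total profile is therefore

$$M\mathbf 1+\sum_{l=1}^N\beta^{jk_l}.\tag{11}$$

*The equilibrium.* Fix a monotone lattice path from $0$ to each $n^{jk}$. A user of population $j$ chooses $k\ge1$ as in the configuration, and independently draws $\xi$ uniformly from $X$. At each level $l\le N$, the user follows the translate of the fixed path from $\xi$ to $\xi+n^{jk}$ and takes the $(j,k)$-transfer. Call the resulting flow $v$.

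Each grid $(l,\chi)$ is visited by exactly one OD pair of each population. Call a grid link *central* if its tail position lies in $\{D+1,\dots,M\}^I$. Each step in direction $i$ of a fixed lattice path lands on a given central link of direction $i$ for exactly one $\xi\in X$. That link thus carries flow $\bar n_i/\#X>0$.

Delete the unused grid links. The only other unused links belong to $(j,0)$-transfers and have nominal time zero; give them zero cost and zero toll. To a used link of index $i$ and nominal time $\tau_a$, give

$$t_a(y)=\tau_af_i(y/v_a),\qquad u_a=r_i\tau_a.$$

All links then have the required types and times. By (11), the preference noted at the start, and $\beta^{j0}\ge L\hat b^j$, the flow $v$ is an equilibrium. Moreover, $T(v)\ge J^NNL|B|$.

*The comparison flow.* Let each user instead draw $\xi$ uniformly from $X'$ and use $k=0$ at every level. This flow $y$ uses no grid links other than central ones, and puts at most $\hat n_i/\#X'$ on each one of direction $i$. On each chain from (c) that it uses, it equals $\omega$ times the equilibrium flow. Hence

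$$\frac{T(y)}{T(v)}\le\frac{JM\sum_if_i(\omega)+N\sum_i\hat n_if_i(\omega\hat n_i/\bar n_i)}{NL|B|}.$$

Let $N\to\infty$, then $M\to\infty$, then $L\to\infty$. We have $\omega\to1$, $\bar n_i/L\to B_i$ and $\hat n_i/L\to q_iB_i$. Continuity of the $f_i$ gives (10). ■

We can now state the main result.

**Theorem 2** *With fixed demand, for every nonempty class $\mathcal E$ and all populations $F_1,\dots,F_J$,*

$$\frac1\rho=\sup_{\Lambda\ge0}\eta(\Lambda).\tag{12}$$

*The supremum in (3) is unchanged if it is restricted to acyclic networks and, when $J=1$, to those with a single OD pair.*

**Proof:** Let $\eta^*$ be the right side. Since $\eta(0)=0$, Theorem 1 gives $0\le\eta^*\le1/\rho$. Fix $\eta'>\eta^*$. To each configuration attach the vector

$$\Big(\sum_iB_i\big(q_if_i(q_i)-\eta'\big);\ \big(|\check b^j|-|\hat b^j|,\ r\cdot\check b^j-r\cdot\hat b^j\big)_{j\le J}\Big)\in\mathbb R^{1+2J}.$$

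The set $Z$ of these vectors is closed under positive scaling, by scaling all profiles. It is also closed under addition. Given two configurations, take the disjoint union of their index sets, and form each menu from all concatenations of one member from each. Costs add, so independent choices in the two parts are admissible. Concatenating the marks, targets and vectors $q$ then gives the sum. Thus $Z$ is convex.

We claim that $Z$ meets $(-\infty,0)\times(-\infty,0]^{2J}$. If not, separation gives a nonzero vector $(\alpha_0,\Lambda)\ge0$ with nonnegative inner product on $Z$. (If all rates in $\mathcal E$ vanish, omit the toll coordinates and set $\mu_j=0$.)

Take one index, with a positive rate if there is one. Give each population the menu $\{1\}$ and the target $2$, with $q=2$. All coordinates after the first are then negative. This forces $\alpha_0>0$, and we normalize $\alpha_0=1$.

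Now give population $j$ any test, marking a minimizer of $\ell_j(e_k)\tau_k$. Give the other populations the menu $\{0\}$. For arbitrary $q\ge0$, satisfy (9) by placing $q_kx_k\tau_k$ in the target of a population $j'$ that maximizes $\ell_{j'}(e_k)$. The separation inequality reads

$$\min_k\ell_j(e_k)\tau_k-\sum_kx_k\tau_k\,q_k\Big(\max_{j'}\ell_{j'}(e_k)-f_{e_k}(q_k)\Big)\ \ge\ \eta'\sum_kx_k\tau_k .$$

Take the infimum over $q$. One-link tests show that $\psi$ is finite on $\mathcal E$, and general tests give $\eta(\Lambda)\ge\eta'$. This contradicts $\eta'>\eta^*$ and proves the claim.

The claim yields a stable configuration with $B\neq0$ for which the right side of (10) is below $\eta'$. Apply Lemma 2 and let $\eta'\downarrow\eta^*$. ■

**Corollary 1** *If all users have $s=1$, then*

$$\frac1\rho=\sup_{\lambda\ge0}\ \inf_{e\in\mathcal E}\big\{\lambda(1+r_e)-g_e(\lambda(1+r_e))\big\}.\tag{13}$$

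**Proof:** For $\mu=\lambda$, every used member of a test attains the minimum in (5). The quotient is then a weighted mean of terms in braces, which proves "$\ge$".

Conversely, suppose $\eta(\lambda,\mu)$ is finite, and put $\lambda'=\inf_e(\lambda+\mu r_e)/(1+r_e)$. Apply Lemma 1 to a menu with time 1 on type $e$, chosen by everyone, and an unused member with time $(1+r_e)/(1+r_{e'})$ on type $e'$. Take the infimum over $e'$. As $g_e$ is nondecreasing, this gives $\eta(\lambda,\mu)\le\lambda'(1+r_e)-g_e(\lambda'(1+r_e))$ for every $e$. ■

**Remark 1** Bound (1) comes from one particular multiplier in (13). When it is finite, definitions (10) and (11) of Yang et al. (2010) give

- $g_e(1+r_e)\le r_e+\gamma_1$ on undercharged links;
- $(1+r_e)q-r_e\le(1+\gamma_2)\,qf_e(q)$ for all $q$ on overcharged links.

Take $\lambda=1/(1+\gamma_2)$. On undercharged links the braces in (13) are at least $\lambda(1-\gamma_1)$, because $g_e(\lambda c)\le\lambda g_e(c)$. On overcharged links they are at least $\lambda$, because $g_e(\lambda(1+r_e))\le\lambda r_e$.

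### 2.4 Exact Values for BPR Link Costs

Fix $p\ge1$. Let $t_a(y)=t_a^0+\alpha_ay^p$ with $t_a^0,\alpha_a\ge0$, and let $u_a=\kappa_av_at_a'(v_a)$. Splitting each link into two in series reduces the types to the *constant* type $(1,0)$ and the *monomial* types $(q^p,p\kappa_a)$.

For the constant type, $g_e(c)$ is $0$ if $c\le1$ and infinite otherwise. For a monomial type it equals

$$h(c)=p\Big(\frac c{p+1}\Big)^{(p+1)/p}.$$

Put $\gamma(\kappa)=h(1+p\kappa)-p\kappa$. This smooth, strictly convex function has its minimum $0$ at $\kappa=1$.

Suppose first that $\kappa_a\in[\kappa_1,\kappa_2]$, where $0\le\kappa_1<1<\kappa_2$, and write $c_i=1+p\kappa_i$. The BPR parameters of Yang et al. (2010, eqns. (35) and (39)) are $\gamma_1=\gamma(\kappa_1)$ and $\gamma_2=1/\bar\lambda-1$, where

$$\bar\lambda=\Big(\frac{c_2-1}{h(c_2)}\Big)^p.\qquad\text{Also define}\quad\lambda^*=\Big(\frac{c_2-c_1}{h(c_2)-h(c_1)}\Big)^p.$$

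**Theorem 3** *For BPR costs, identical users with $s=1$, and toll ratios in $[\kappa_1,\kappa_2]$ with $0\le\kappa_1<1<\kappa_2$,*

$$\rho=\begin{cases}1/(1-\gamma_1),&\lambda^*\ge1,\\[2pt] 1/\big(\lambda^*c_1-h(\lambda^*c_1)\big),&\bar\lambda\le\lambda^*\le1,\\[2pt] 1+\gamma_2,&\lambda^*\le\bar\lambda.\end{cases}\tag{14}$$

*In every case $\rho<(1+\gamma_2)/(1-\gamma_1)$.*

**Proof:** Let $\Phi_i(\lambda)=\lambda c_i-h(\lambda c_i)=\lambda\big(c_i-\lambda^{1/p}h(c_i)\big)$. Since $c-h(c)$ is concave, (13) becomes

$$1/\rho=\max_{0\le\lambda\le1}\min\{\lambda,\Phi_1(\lambda),\Phi_2(\lambda)\}.$$

We have $\Phi_1\le\Phi_2$ exactly when $\lambda\le\lambda^*$, and $\lambda\le\Phi_2$ exactly when $\lambda\le\bar\lambda$. The function $\Phi_1$ increases on $[0,1]$. The function $\Phi_2$ decreases beyond $(p+1)/c_2$, and

$$\frac{p+1}{c_2}\le\kappa_2^p\Big(\frac{p+1}{c_2}\Big)^{p+1}=\bar\lambda<1,$$

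because $\kappa_2(p+1)\ge c_2$ and $\gamma(\kappa_2)>0$. The maximizer is therefore $\min\{1,\max\{\lambda^*,\bar\lambda\}\}$. Substitution, with $\Phi_1(1)=1-\gamma_1$, gives (14). Finally, at $\lambda=\bar\lambda$ all three terms strictly exceed $\bar\lambda(1-\gamma_1)$. ■

**Example 1** Let $p=4$, with tolls between half and twice the externality. Bound (1) allows an excess travel time of 33.0%. The exact worst case is 20.3%.

We turn to heterogeneous users under marginal-cost tolls, $\kappa_a\equiv1$. Any common toll factor can be absorbed into $s$. Write $F_j(z)$ for the fraction of population $j$ with $s\le z$, and put

$$\Delta(\sigma,z,x)=\frac{x\big[\gamma(\sigma)+p(\sigma-z)_+\big]+(1-x)\,p(z-\sigma)_+}{1+pz(1-x)}.\tag{15}$$

This is a weighted mean of

$$\gamma(\sigma)+p(\sigma-z)_+\qquad\text{and}\qquad\frac{p(z-\sigma)_+}{1+pz},\tag{16}$$

with weights $x$ and $(1-x)(1+pz)$.

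**Theorem 4** *For BPR costs, marginal-cost tolls and arbitrary populations $F_1,\dots,F_J$,*

$$1-\frac1\rho=\inf_{\sigma\ge0}\ \max_j\ \sup_{z\ge0}\ \Delta\big(\sigma,z,F_j(z)\big).\tag{17}$$

**Proof:** A test contains at most one monomial link, with time $\tau_1$ and share $x$, and at most one constant link, with time $\tau_2$. Finiteness of $\psi$ requires every $\lambda_j\le1$. Put $c=\max_j(\lambda_j+p\mu_j)$.

If $c\ge1$, replace every $(\lambda_j,\mu_j)$ by $(1,\sigma)$ with $1+p\sigma=c$. This preserves $\psi$ and lowers no $\ell_j$. If $c<1$, the numerator in (5) is at most $c\min_k\tau_k-x\tau_1h(c)$. This expression increases for $c\le1$, since $h'\le1$ there and $x>0$ forces $\tau_1=\min_k\tau_k$. So $(1,0)$ does at least as well. It thus suffices to consider common multipliers $(1,\sigma)$ with $\sigma\ge0$.

Call one minus the quotient in (5) the *loss* of a test. Normalize a two-link test by $\tau_1=1$ and $\tau_2=1+pz$. If $z<0$, its loss is zero. If $z\ge0$, the admissible shares are $F_j(z-)\le x\le F_j(z)$, and the loss is

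$$1-\frac{1+p\min\{\sigma,z\}-x\big(\gamma(\sigma)+p\sigma\big)}{1+pz(1-x)}=\Delta(\sigma,z,x).$$

This is monotone in $x$, so only the endpoints matter. The endpoint $F_j(z-)$ is approached by smaller thresholds if $z>0$, and has loss zero if $z=0$.

The one-link tests have losses $0$ and $\gamma(\sigma)$. Letting $z\to\infty$ in (16) shows that $\sup_z\Delta\ge\min\{\gamma(\sigma),1\}$. Moreover, all losses are at most 1 when $\sigma=0$. Hence omitting the one-link tests does not change the infimum over $\sigma$, and Theorem 2 gives (17). ■

**Example 2** Let $p=1$ and $J=1$. Suppose three quarters of the users ignore tolls and the rest have $s=1$. For $\sigma\le1$, the supremum in (17) is the largest of

$$\tfrac3{16}(1+\sigma)^2,\qquad\tfrac3{20}(1-\sigma)^2+\tfrac15(1-\sigma),\qquad\tfrac14(1-\sigma)^2,$$

and larger $\sigma$ does worse. The minimum occurs where the first two agree, that is, where $3\sigma^2+70\sigma=13$. This gives $\rho\approx1.357$. So even with a single OD pair, the worst case under marginal-cost tolls can exceed the untolled worst case of $4/3$.

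## 3. EFFICIENCY LOSS UNDER ELASTIC DEMAND

In this section all users have $s=1$. Each OD pair has a continuous, nonincreasing inverse demand function $P_w$. At equilibrium its least generalized cost $m_w$ satisfies $P_w(d_w)\le m_w$, with equality if $d_w>0$. Social welfare is $S(y,d')=\sum_w\int_0^{d'_w}P_w-T(y)$, with supremum $S^{so}$. At equilibrium it equals $S^{ue}=CS+R$, where

$$CS=\sum_w\int_0^{d_w}(P_w-m_w),\qquad R=\sum_au_av_a.$$

Theorem 4 of Yang et al. (2010) involves the user benefit at the unknown optimum. Inequality (4) gives a sharp bound without that quantity.

**Theorem 5** *Suppose users are identical, links have types in $\mathcal E$, and $CS\ge\nu\,(T(v)+R)$ for some $\nu\ge0$. With the convention $0/0=0$, put*

$$K=\sup_{e\in\mathcal E}\frac{g_e(1+r_e)-r_e}{r_e+\nu(1+r_e)}.$$

*If $K$ is finite, then $S^{so}\le(1+K)S^{ue}$. No constant smaller than $K$ is valid under these assumptions.*

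**Proof:** For feasible $(y,d')$, monotonicity of $P_w$ and the equilibrium conditions give

$$\sum_w\int_0^{d'_w}P_w\le CS+\sum_wm_wd'_w\le CS+\sum_a(\tau_a+u_a)y_a.$$

Let $e$ denote the type of link $a$. By (4) with $c=1+r_e$, and by the assumption on $CS$,

$$S^{so}-S^{ue}\le\sum_a\big(g_e(1+r_e)-r_e\big)\tau_av_a,\qquad S^{ue}\ge\sum_a\big(r_e+\nu(1+r_e)\big)\tau_av_a.$$

The bound follows.

For sharpness, take one link with cost $f_e$ and toll $r_e$. For $0<\varepsilon<1$, let $P(d)=(1+r_e)\big(1+2\nu\varepsilon^{-2}(\varepsilon-d)_+\big)$. Then $d=1$ is an equilibrium with $CS=\nu(1+r_e)$. Any demand $q\ge\varepsilon$ has welfare $CS+q(1+r_e-f_e(q))$. Let $\varepsilon\to0$ and take suprema over $q$ and $e$. ■

**Remark 2** The choice $\nu=0$ is always valid. For BPR costs with $0<\kappa_1\le\kappa_a\le\kappa_2$, it gives $K=\max_{i}\gamma(\kappa_i)/(p\kappa_i)$, whatever the demand functions.

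## 4. APPLICATION TO PRICING WITH UNKNOWN VALUES OF TIME

An authority may be able to measure congestion accurately while knowing only a range for the values of time. Theorem 4 tells it what marginal-cost pricing then guarantees.

**Theorem 6** *Consider fixed demand, BPR costs and marginal-cost tolls. Let all sensitivities lie in $[s_L,s_U]$, where $0\le s_L\le1\le s_U$ and $\delta=s_U-s_L>0$. Error terms refer to $\delta\to0$ with $p$ fixed.*

*(i) If the distribution may depend on the OD pair, the worst value of $1-1/\rho$ is*

$$\min_{\sigma\ge0}\max\Big\{\gamma(\sigma)+p(\sigma-s_L)_+,\ \frac{p(s_U-\sigma)_+}{1+ps_U}\Big\}=\frac p{p+2}\,\delta+O(\delta^2).\tag{18}$$

*(ii) If all OD pairs share one distribution, or if there is only one OD pair, the worst value is*

$$\frac{\sqrt{p+1}-1}{\sqrt{p+1}+1}\,\delta+O(\delta^2).\tag{19}$$

**Proof:** (i) The first term in (16) is nonincreasing in $z$ and has positive weight only if $z\ge s_L$. The second is nondecreasing and has positive weight only if $z<s_U$. This gives the upper bound. Two populations concentrated at $s_L$ and at $s_U$ attain it. The expansion follows by balancing the linear terms at $\sigma=s_L+\delta/(p+2)$, since $\gamma\ge0$ everywhere and $\gamma=O(\delta^2)$ on $[s_L,s_U]$.

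(ii) Put $\sigma_x=s_U-x\delta$ and

$$E(x)=\frac{p\delta\,x(1-x)}{1+p(1-x)}.$$

Given $F$, let $x=\sup\{x'\in[0,1]:x'\le F(\sigma_{x'})\}$. Then $F(\sigma_x-)\le x\le F(\sigma_x)$. Use $\sigma=\sigma_x$ in (17).

The $\gamma$ term contributes $O(\delta^2)$. The rest of the numerator vanishes unless $z\in[s_L,s_U]$, where the denominator is $1+p(1-F(z))+O(\delta)$. On this interval there are two cases.

- If $z<\sigma_x$, then $F(z)\le x$ and $\sigma_x-z\le(1-x)\delta$.
- If $z\ge\sigma_x$, then $F(z)\ge x$ and $z-\sigma_x\le x\delta$.

In both cases $\Delta\le E(x)+O(\delta^2)$, uniformly in $F$.

Conversely, put mass $x$ at $s_L$ and mass $1-x$ at $s_U$. Take $z=s_L$ if $\sigma\ge\sigma_x$, and let $z\uparrow s_U$ otherwise. This gives $\sup_z\Delta\ge E(x)-O(\delta^2)$ for every $\sigma$.

Finally, for $0<x<1$,

$$E(x)=p\delta\Big(\frac1{1-x}+\frac{p+1}x\Big)^{-1}.$$

By the Cauchy–Schwarz inequality its maximum is $p\delta/(1+\sqrt{p+1})^2$, the leading term of (19). The statement for one OD pair follows from Theorem 2. ■

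**Remark 3** For $p=4$, the coefficients in (18) and (19) are $0.667$ and $0.382$. By contrast, for identical users with toll ratios within $\delta$ of 1, the choice $\lambda=1$ in (13) gives a loss of only $O(\delta^2)$. On parallel networks with $s_U=1$, Brown and Marden (2019, Theorem 3) show that the worst ratio is $1/(1-\gamma(s_L))=1+O(\delta^2)$. The first-order loss thus arises from heterogeneous users and general topology together.

## 5. CONCLUSIONS

For fixed demand and separable costs, we have determined the exact worst-case efficiency of pricing for every class of link types and any finite collection of user populations. For BPR costs and identical users, a closed form replaces the bound of Yang et al. (2010). For BPR costs and marginal-cost tolls, the worst case is an explicit function of the distributions of toll sensitivity.

Exactness here concerns a class of networks, and a particular network may perform much better. The extremal networks are large and use zero-cost links. Three questions remain: the worst case for networks of bounded size, the extension to non-separable costs or capacity constraints, and elastic demand with heterogeneous users.

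## REFERENCES

Bonifaci, V., Salek, M., Schäfer, G., 2011. Efficiency of restricted tolls in non-atomic network routing games. Algorithmic Game Theory, LNCS 6982, 302–313.

Brown, P.N., Marden, J.R., 2019. Can taxes improve congestion on all networks? arXiv:1911.10181.

Chen, P.-A., de Keijzer, B., Kempe, D., Schäfer, G., 2014. Altruism and its impact on the price of anarchy. ACM Transactions on Economics and Computation 2(4), Article 17.

Chen, P.-A., Kempe, D., 2008. Altruism, selfishness, and spite in traffic routing. Proceedings of the ACM Conference on Electronic Commerce.

Fleischer, L., 2005. Linear tolls suffice: new bounds and algorithms for tolls in single source networks. Theoretical Computer Science 348, 217–225.

Han, D., Yang, H., 2008. The multi-class, multi-criterion traffic equilibrium and the efficiency of congestion pricing. Transportation Research Part E 44, 753–773.

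Kleer, P., Schäfer, G., 2017. Path deviations outperform approximate stability in heterogeneous congestion games. arXiv:1707.01278.

Meir, R., Parkes, D., 2018. Playing the wrong game: bounding externalities in diverse populations of agents. Proceedings of AAMAS; arXiv:1411.1751.

Roughgarden, T., 2003. The price of anarchy is independent of the network topology. Journal of Computer and System Sciences 67, 341–364.

Roughgarden, T., 2015. Intrinsic robustness of the price of anarchy. Journal of the ACM 62(5), Article 32.

Roughgarden, T., Tardos, É., 2002. How bad is selfish routing? Journal of the ACM 49, 236–259.

Sharon, G., Boyles, S.D., Alkoby, S., Stone, P., 2019. Marginal cost pricing with a fixed error factor in traffic networks. Proceedings of AAMAS.

Yang, H., Xu, W., Heydecker, B., 2010. Bounding the efficiency of road pricing. Transportation Research Part E 46, 90–108.
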